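# Stable Choice Bandits for Top-k Recommendations

Claude

*Autonomous unpublished manuscript*

## Abstract

A top-k recommender with full-bandit feedback must find a good page among roughly $n^k$ candidates while observing one number per round. Existing algorithms avoid exhaustive search by prescribing the form of the reward, for example as a sum over items or a function in the space of a Kendall kernel. We determine the cost of learning under a behavioral assumption alone: each user responds to at most $m$ displayed items, and would respond identically if ignored items were removed. Browsing order, position effects, interactions among items and the population of users are otherwise arbitrary. When slots may be left empty, the number of rounds necessary and sufficient for average regret $\varepsilon$ against the best page is

$$n^{\Theta\left(k^{m/(m+1)}\,(\ln 1/\varepsilon)^{1/(m+1)}\right)},$$

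with absolute constants. The upper bound holds for adversarially chosen users, and the lower bound holds for a fixed population. The proof rests on a structure theorem: on a randomly thinned page, every such user behaves exactly like a cascade user. We also show that no regret bound based only on a kernel norm can reach this rate.

## 1 Introduction

In top-k recommendation, a platform repeatedly arranges items from a catalog of size $n$ in the $k$ slots of a page. Often it observes only one scalar for the whole page, such as revenue or satisfaction. This is *full-bandit* feedback. Yadav, Sheldon and Musco [20] argue that modern pages have no natural browsing order and that nearby items interact, so neither the cascade model [10] nor an additive reward [14] is adequate. They seek an algorithm that avoids such assumptions and still escapes the $n^k$ cost of trying every page.

Their GP-TopK algorithm has regret polynomial in $n$ when the reward lies in the reproducing kernel Hilbert space (RKHS) of a Kendall kernel. That space contains only sums of terms involving at most two displayed items. Even a user who clicks the first attractive item produces a reward with interactions of every order up to $k$. So the question behind their work remains: *how many rounds does it take to optimize a page for users whose browsing and choice behavior is unknown?*

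Earlier results suggest that the answer is $n^k$. Simchowitz et al. [17] prove that identifying the best set can require trying essentially every set, even when the reward is the maximum of the item values. Chen et al. [6] prove regret $\Theta_k(\sqrt{n^kT})$ for adversarial users with any smooth non-polynomial link function. However, the gap in the first construction is exponentially small in $k$, and the dependence on $k$ in the second is unknown. Simchowitz et al. ask whether low-order statistics can avoid exhaustive search at moderate accuracy. Ranked and submodular bandits [13, 18] need only polynomially many rounds, but they compete with a $1-1/e$ fraction of the optimum and exclude complementary items.

The closest positive result concerns users who choose a single item. Chierichetti et al. [7] show that a random utility model on $k$ items is approximately determined by its choices on slates of size $\Theta(\sqrt k)$. This is akin to approximate inclusion–exclusion [11, 9]. For $m=1$ and constant error, our extrapolation step is essentially their result. These arguments do not cover users who choose several items jointly [19], where the value of one item depends on which others are available.

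**Table 1:** Rounds needed for a small constant average regret.

| Reward class | Benchmark | Rounds |
|---|---|---|
| Additive [14] | optimum | $\mathrm{poly}(n,k)$ |
| Bounded Kendall RKHS norm [20] | optimum | $\mathrm{poly}(n,k)$ |
| Monotone submodular [18] | $(1-1/e)\cdot$ optimum | $\mathrm{poly}(n,k)$ |
| **Users responding to at most $m$ items (this work)** | **optimum** | $n^{\Theta(k^{m/(m+1)})}$ |
| Arbitrary | optimum | $n^{\Theta(k)}$ |

### 1.1 Contributions

Our main contribution is the tight bound stated in the abstract (Theorem 5). At small constant accuracy, the exponent of $n$ has order $\sqrt k$ for single choices and $k^{2/3}$ for pairs. It is $o(k)$ exactly when $m=o(\log k)$. For large catalogs, the leading constants of the upper and lower exponents both tend to one as $m$ grows.

The second contribution is the structure theorem behind the upper bound (Theorem 1). Keep each item of a page independently with probability $p$. The user's response then has exactly the law of a cascade in which each step succeeds with probability $p^m$. As a result, one linear formula, the same for all users, predicts the reward of a page from the rewards of its short sub-pages (Theorem 2).

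The exponent $m/(m+1)$ also appears in upper bounds on the approximate degree of width-$m$ DNF formulas [2, 8, 16]. Those polynomials are built from the formula itself. A bandit learner never sees the user's rule, and observes only average rewards on the pages it displays, so it needs a fixed linear formula in those rewards.

Finally, we show that both changes from the setting of [20] are necessary (Proposition 2). Order $n^k$ rounds are required if every slot must be filled in every round. The same holds for any guarantee that depends only on an RKHS norm, whichever kernel is used.

### 1.2 Organization

Section 2 defines the user model and states the cascade representation. Section 3 derives the extrapolation formula, and Section 4 turns it into a bandit algorithm. Section 5 gives the lower bounds and the main theorem, and Section 6 discusses limitations. The appendices contain all proofs.

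## 2 Stable Users and Their Cascade Representation

This section defines the class of users and describes how they respond to random thinning.

**Notations:** A *placement* $(i,j)\in[n]\times[k]$ puts item $i$ in slot $j$, where $n\ge k$. A *page* is a set of placements with no repeated item or slot. We write $\Pi^{\le d}$ for the pages with at most $d$ placements. The pages with exactly $k$ placements form the set $\Pi^k$ of top-k rankings. For a finite set $X$, the random subset $X_p$ keeps each element independently with probability $p$. Throughout, $1\le m\le k$.

### 2.1 Stable Users

**Definition 1.** *A stable rule of order $m$, on a family of sets closed under taking subsets, assigns to each set $S$ a basket $C(S)\subseteq S$ with $|C(S)|\le m$, such that*

$$C(S)\subseteq S'\subseteq S\quad\Longrightarrow\quad C(S')=C(S).\tag{1}$$

*A user is a stable rule $C$ on pages together with an arbitrary reward function $r$ from baskets to $[0,1]$. A population is a distribution over users, and its reward is $f(S)=\mathbb E\,r(C(S))$. The set of population rewards is $\mathcal F_m$.*

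Condition (1) is the outcast axiom of choice theory [1]. It also defines stable sample compression [5]. The learner does not observe the basket. Since baskets consist of placements, both choices and rewards may depend on the layout.

The model includes the following cases.

- **Single choices ($m=1$).** These include all random utility models, all mixtures of cascade users with personal browsing orders, and the Best-of-K rewards of [17].
- **Adaptive browsing.** The user visits slots in an order that depends on earlier clicks, treats a skipped item like an empty slot, and clicks at most $m$ times.
- **Bundle choice.** The user has an arbitrary strict preference order on bundles of at most $m$ placements and takes the best available one. Items may be complements or substitutes.
- **Pairwise rewards ($m=2$).** The user looks at a random pair of slots. Up to affine rescaling, this gives every linear function of the Kendall features in [20].
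- **Arbitrary rewards ($m=k$).** Take $C(S)=S$.

### 2.2 The Cascade Representation

On a thinned page, a cascade user clicks the $(j+1)$-th attractive item with probability $p(1-p)^j$. A general stable user has no such order, and the available bundles overlap in arbitrary ways. Nevertheless, the same formula holds with $p^m$ in place of $p$.

**Theorem 1.** *Let $C$ be a stable rule of order $m$ on the subsets of a finite set $X$. There are probability distributions $\mu_0,\mu_1,\dots$ on baskets, independent of $p$, such that $\mu_0$ is the point mass at $C(X)$ and*

$$\Pr[C(X_p)=B]=\sum_{j\ge0}p^m(1-p^m)^j\,\mu_j(B)\qquad\text{for all }B\text{ and all }0<p\le1.$$

Appendix A gives the proof. It constructs a cone of nonnegative functions of $u=p^m$ that is closed under $-d/du$, which forces all coefficients in the expansion to be nonnegative.

Averaging over a population gives the form used below. For each $f\in\mathcal F_m$ and each page $S$,

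$$\mathbb E f(S_p)=\sum_{j\ge0}p^m(1-p^m)^j\,\bar r_j,\qquad \bar r_j\in[0,1],\quad \bar r_0=f(S).\tag{2}$$

## 3 Extrapolating Rewards from Short Pages

For small $p$, the left side of Equation 2 depends almost entirely on short pages. This section recovers $\bar r_0$ from such values.

**Definition 2.** *A $(d,\varepsilon,\Lambda)$-scheme, with $\Lambda\ge1$, consists of a constant $w_0$ and weights $w(S,A)$ for $S\in\Pi^{\le k}$ and $A\in\Pi^{\le d}$. For every page $S$ and every $f\in\mathcal F_m$, they satisfy*

$$\Big|f(S)-w_0-\sum_A w(S,A)f(A)\Big|\le\varepsilon,\qquad \sum_A|w(S,A)|\le\Lambda .$$

**Theorem 2.** *For every $1\le d\le k$, there is an explicit $(d,\varepsilon_d,e^{d/8})$-scheme with*

$$\varepsilon_d=4\cdot2^{-Q/2000},\qquad Q=\frac{d^{m+1}}{m^2k^m}.$$

*It has $w_0=0$. The weight $w(S,A)$ is zero unless $A\subseteq S$, and otherwise depends only on $k,m,d,|S|$ and $|A|$.*

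The proof, in Appendix B, combines several small thinning rates so that the coefficient of $\bar r_0$ is one and the other coefficients have a small absolute sum. Neither the error nor the size of the weights depends on $n$.

## 4 Proposed Extrapolate-TopK Bandit Algorithm

This section defines the bandit problem, presents the algorithm and bounds its regret.

Contexts $\mathbf c_1,\dots,\mathbf c_T$ and rewards $f_1,\dots,f_T\in\mathcal F_m$ are fixed arbitrarily in advance. In round $t$, the learner sees $\mathbf c_t$, displays $S_t\in\Pi^{\le k}$, and observes $y_t\in[0,1]$ with conditional mean $f_t(S_t)$. Let $\mathcal P$ be a finite class of at least two policies, each mapping contexts to pages. The regret is

$$R_T=\max_{\psi\in\mathcal P}\ \mathbb E\sum_{t=1}^T\big(f_t(\psi(\mathbf c_t))-f_t(S_t)\big).$$

In the non-contextual problem, $\mathcal P=\Pi^{\le k}$ and $\ln|\mathcal P|\le k\ln(n+1)$.

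**Exploration and estimation.** The algorithm uses exponential weights with separate exploration rounds, in the style of [3]. It explores only short pages, and it uses the scheme to convert each observation into an estimate for every policy.

**Algorithm 1** Extrapolate-TopK

> **Input:** Horizon $T$, policy class $\mathcal P$, and a $(d,\varepsilon,\Lambda)$-scheme $w$.
>
> Set $N=|\Pi^{\le d}|$, $\;W=N\Lambda^2\ln|\mathcal P|$, $\;\eta=\min\{1,(W/T)^{1/3}\}$ and $\beta=\eta^2/(N\Lambda^2)$.
>
> For $t=1,\dots,T$:
> 1. Observe $\mathbf c_t$ and set $\nu_t(\psi)\propto\exp\big(\beta\sum_{s<t}z_s(\psi)\big)$.
> 2. With probability $1-\eta$, draw $\psi\sim\nu_t$, display $\psi(\mathbf c_t)$, and set $z_t\equiv0$.
> 3. Otherwise display a uniform $A_t\in\Pi^{\le d}$, observe $y_t$, and set $z_t(\psi)=\frac N\eta\,w(\psi(\mathbf c_t),A_t)\,y_t$ for all $\psi$.

**Regret analysis.** The regret is the sum of an extrapolation error and an estimation error.

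**Theorem 3.** *Algorithm 1 satisfies $R_T\le2\varepsilon T+3W^{1/3}T^{2/3}$. With the scheme of Theorem 2,*

$$R_T\le2\varepsilon_dT+3\Big(\big(4kn/d\big)^d\ln|\mathcal P|\Big)^{1/3}T^{2/3}.$$

Appendix C gives the proof. The benchmark is the best policy itself, with no approximation factor.

## 5 Lower Bounds and the Optimal Exponent

An adaptive learner may explore with full pages and is not restricted to linear estimates. This section shows that these freedoms change the exponent by at most a constant factor. All statements here concern the non-contextual problem.

**Theorem 4.** *Let $1\le d\le k$ and $T\le\frac12\big(\frac{dn}{ek}\big)^d$. For every algorithm, there is a fixed population of order $m$, with Bernoulli feedback, on which*

$$R_T\ge\frac T8\exp\Big(-\frac{\pi^2}{4}\cdot\frac{d^{m+1}}{m\,k^m}\Big).$$

*The same bound holds if the learner observes $f(S_t)$ exactly.*

As in [17, 6], the proof hides one good page among uninformative ones. The new step is the choice of population. Users rank the $m$-subsets of the hidden page at random. Their rewards average to exactly $1/2$ on every page that shares fewer than $d$ placements with it. Appendix D.1 gives the details.

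**Main theorem.** Let $R_T^\star$ be the minimax regret, and let $T_\varepsilon$ be the least $T\ge1$ with $R_T^\star\le\varepsilon T$. The following result holds whether the worst case is taken over fixed populations or over arbitrary sequences of them.

**Theorem 5.** *Let $1\le m\le k$, $n\ge4k$ and $e^{-k}\le\varepsilon\le e^{-6}$. Put*

$$\kappa=k^{m/(m+1)}\,(\ln1/\varepsilon)^{1/(m+1)}.$$

*Then*

$$n^{\kappa/18}\le T_\varepsilon\le n^{150\kappa}.$$

*Moreover, if $m\ge4$ and $n\to\infty$ with $k,m,\varepsilon$ fixed, then*

$$\lfloor\kappa\rfloor-o(1)\le\log_nT_\varepsilon\le\big\lceil(5000m^2)^{1/(m+1)}\kappa\big\rceil+o(1).$$

The proof is in Appendix D.2. The factor $(5000m^2)^{1/(m+1)}$ is $1+O(\log m/m)$.

**Small pages.** The constants above make Theorem 5 informative only for large $k$. With the best weights, however, Algorithm 1 is asymptotically within a factor two of the minimax regret for every $k$. Let $\Phi$ be the set of population rewards of order $m$ on the subsets of $[k]$, and define

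$$\mathcal E_d=\max\big\{\varphi([k])-\tfrac12:\ \varphi\in\Phi,\ \ \varphi(I)=\tfrac12\text{ whenever }|I|\le d\big\}.$$

This is a finite linear program that does not involve $n$.

**Proposition 1.** *Fix $k$, $m$, an integer $0\le d<k$ and $\alpha\in(d,d+1)$. For $T=\lceil n^\alpha\rceil$ and $n\to\infty$,*

$$\mathcal E_d-o(1)\le R^\star_T/T\le2\mathcal E_d+o(1),$$

*and Algorithm 1 attains the upper bound.*

**Full pages and kernels.** The last result shows that the framework of [20] cannot yield Theorem 5, even for $m=1$. For a set $U$ of placements, let $g_U(S)=\mathbf 1[S\cap U\ne\emptyset]$. This is the click indicator of a cascade user.

**Proposition 2.**

*(a) If only pages in $\Pi^k$ may be displayed and $T\le|\Pi^k|/2$, every algorithm has $R_T\ge T/2$ on some $f\in\mathcal F_1$.*

*(b) Suppose $|\Pi^k|\ge2\cdot4^k$. Take any kernel on $\Pi^{\le k}$ and any origin-centered ball of its RKHS that contains every $g_U$. If $T\le|\Pi^k|/4$, every algorithm has $R_T\ge T/4$ on some $[0,1]$-valued function in that ball.*

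Appendices D.3 and D.4 prove the two propositions.

## 6 Discussion

Full-bandit top-k recommendation does not need a browsing order or a parametric reward to avoid exhaustive search. It is enough that each user responds to few items and that the platform can experiment with short pages. Under these conditions, Theorem 5 determines the exponent of $n$ up to an absolute constant. The exponent grows with $k$, so regret polynomial in both $n$ and $k$ requires further assumptions, such as those in [20].

**Future Directions and Limitations.** Our results are statistical. Algorithm 1 enumerates the policy class, and even optimizing a known reward in $\mathcal F_1$ includes the maximum coverage problem. We have not optimized the constants, and the leading constant for fixed $m$ remains open. In the lower bound, baskets are hidden and the platform's reward need not increase with the user's utility. If baskets are observed, or if rewards are aligned with utility, our upper bound still applies but may not be tight.

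**Impact.** This work is theoretical. Its exploration rounds show users incomplete pages, and any deployment would have to account for that cost.

## A Cascade Representation – Omitted Details

This section proves Theorem 1. Fix a stable rule $C$ of order $m$ on the subsets of $X$.

A *cell* is specified by a ground set $Y\subseteq X$ and a finite list of pairs $(B_i,E_i)$ with $B_i\subseteq E_i\subseteq X\setminus Y$. It defines a family and a polynomial,

$$\Delta=\{A\subseteq Y:\ C(A\cup E_i)=B_i\text{ for all }i\},\qquad F_\Delta(p)=\Pr[Y_p\in\Delta].$$

The family $\Delta$ is closed under taking subsets. Indeed, if $A'\subseteq A\in\Delta$, then $B_i\subseteq A'\cup E_i\subseteq A\cup E_i$, and Equation 1 applies.

**Claim 1.** *For every cell $\Delta$, the polynomial $-pF_\Delta'(p)$ is a finite sum of terms $p^zF_{\Delta'}(p)$, where each $\Delta'$ is a cell and $1\le z\le m$.*

*Proof.* Since $\Delta$ is closed under subsets, differentiating one coordinate at a time gives the Margulis–Russo formula [15]:

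$$-pF'_\Delta(p)=\sum_{x\in Y}\Pr\big[x\in Y_p,\ \ Y_p\notin\Delta,\ \ Y_p\setminus\{x\}\in\Delta\big].\tag{3}$$

Fix $x$, and consider a set $A\subseteq Y$ with $x\in A$, $A\notin\Delta$ and $A\setminus\{x\}\in\Delta$. Label it $(i,B')$, where $i$ is the first constraint that $A$ violates and $B'=C(A\cup E_i)$.

We have $x\in B'$. Otherwise stability would give $C((A\setminus\{x\})\cup E_i)=B'\ne B_i$, contradicting $A\setminus\{x\}\in\Delta$. Hence $Z=B'\cap Y$ satisfies $x\in Z\subseteq A$ and $1\le|Z|\le m$.

Now fix a label $(i,B')$ that occurs. The sets with this label are exactly the sets $Z\cup A'$, where $A'\subseteq Y\setminus Z$ satisfies

$$\begin{aligned}
C(A'\cup Z\cup E_j)&=B_j&&\text{for all }j<i,\\
C(A'\cup Z\cup E_i)&=B',\\
C(A'\cup(Z\setminus\{x\})\cup E_j)&=B_j&&\text{for all }j.
\end{aligned}$$

These conditions are necessary by the definition of the label. They are sufficient because $x\in B'\setminus B_i$, so the second line violates constraint $i$.

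In each line, the prescribed basket lies in the fixed set adjoined to $A'$, since $B_j\subseteq E_j$ and $B'\subseteq Z\cup E_i$. That fixed set is disjoint from $Y\setminus Z$. The conditions therefore define a cell $\Delta'$ with ground set $Y\setminus Z$, and the label contributes $p^{|Z|}F_{\Delta'}(p)$ to Equation 3. Summing over $x$ and over labels proves the claim. □

*Proof of Theorem 1.* Substitute $u=p^m$, and write $G_\Delta(u)=F_\Delta(u^{1/m})$. Let $\mathcal K$ be the set of finite nonnegative combinations of functions $u^{-b}G_\Delta(u)$, where $\Delta$ is a cell and $b\ge0$. Every member of $\mathcal K$ is nonnegative on $(0,1]$.

By Claim 1 and the chain rule,

$$-\frac{d}{du}\big(u^{-b}G_\Delta\big)=b\,u^{-b-1}G_\Delta+\frac1m\sum_{(z,\Delta')}u^{-b-(1-z/m)}G_{\Delta'}.$$

Since $z\le m$, the right side belongs to $\mathcal K$. By induction, $(-1)^jG^{(j)}(1)\ge0$ for every $G\in\mathcal K$ and every $j\ge0$.

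Each $G\in\mathcal K$ is a finite linear combination of real powers of $u$. It therefore equals its Taylor series about $u=1$ whenever $|u-1|<1$. So $G$ is a power series in $1-u$ with nonnegative coefficients.

For $B\subseteq X$ with $|B|\le m$, let $\Delta_B$ be the cell with ground set $X\setminus B$ and the single pair $(B,B)$. Then

$$u^{-1}\Pr[C(X_p)=B]=u^{-(1-|B|/m)}G_{\Delta_B}(u)\in\mathcal K .$$

Write this function as $\sum_j\mu_j(B)(1-u)^j$ with $\mu_j(B)\ge0$. Summing over $B$ gives $u^{-1}=\sum_j(1-u)^j$, so $\sum_B\mu_j(B)=1$ for every $j$. Setting $u=1$ identifies $\mu_0$. □

## B Extrapolating Rewards – Omitted Details

This section first solves the extrapolation problem for a cascade and then proves Theorem 2. The polynomial below has exact zeros at the first few points and a Chebyshev factor that damps the rest. This device is standard in approximate inclusion–exclusion and related extremal problems [9, 4, 16].

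**Claim 2.** *For integers $\ell\ge2$ and $a\ge4$, there are finitely many nodes $u_i\in(0,1)$ with $u_i\le32/a$, and real weights $\gamma_i$, such that*

$$\sum_i|\gamma_i|\le6^{2a\ell},\qquad\sum_{j\ge0}\Big|\sum_i\gamma_iu_i(1-u_i)^j-\mathbf 1[j=0]\Big|\le2^{-\ell-1}.$$

*Proof.* Let $\mathsf T_a$ be the Chebyshev polynomial of degree $a$, and put

$$K(x)=\frac{1-\mathsf T_a(2x-1)}{2a^2(1-x)}.$$

This is a polynomial of degree $a-1$. It satisfies $K(1)=1$, and $0\le K(x)\le1/(a^2(1-x))$ on $[0,1)$. Write $\|\cdot\|_1$ for the sum of the absolute values of a polynomial's coefficients. All roots of $K$ lie in $[0,1]$, and $\mathsf T_a(3)\le6^a$, so

$$\|K\|_1=|K(-1)|\le6^a/(2a^2).$$

Set $\theta=16/(a^2\ell)$ and $q=e^{-\theta}$, and define

$$P(x)=x\,K(x)^{\ell+2}\prod_{s=1}^{\ell}\frac{x-q^s}{1-q^s}=\sum_{i=1}^DP_ix^i,\qquad D=a(\ell+2)-1\le2a\ell .$$

Take $u_i=1-q^i$ and $\gamma_i=P_i/u_i$ for $1\le i\le D$. Then $u_i\le\theta D\le32/a$, and

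$$\sum_i\gamma_iu_i(1-u_i)^j=P(q^j).$$

Since $\theta\ell\le1$, we have $1-q^s\ge\theta s/2$ for $s\le\ell$. Hence

$$V:=\prod_{s=1}^\ell a^2(1-q^s)\ge(8/\ell)^\ell\,\ell!\ge(8/e)^\ell\ge e^\ell .$$

**Bounding the error.** We have $P(1)=1$ and $P(q^j)=0$ for $1\le j\le\ell$. Let $j>\ell$ and $x=q^j$. Then $|x-q^s|\le1-x$ for $s\le\ell$, and $x/(1-x)^2=1/(4\sinh^2(\theta j/2))\le(\theta j)^{-2}$. Thus

$$|P(q^j)|\le\frac{x}{Va^4(1-x)^2}\le\frac{\ell^2e^{-\ell}}{256\,j^2}.$$

The sum over $j>\ell$ is at most $\ell e^{-\ell}/256\le2^{-\ell-1}$.

**Bounding the weights.** The norm $\|\cdot\|_1$ is submultiplicative, so

$$\|P\|_1\le\Big(\frac{6^a}{2a^2}\Big)^{\ell+2}\prod_{s=1}^\ell\frac2{1-q^s}=\frac{6^{a(\ell+2)}}{4a^4V}.$$

Also $u_i\ge\theta/2=8/(a^2\ell)$. Therefore $\sum_i|\gamma_i|\le6^{2a\ell}\,\ell e^{-\ell}/(32a^2)\le6^{2a\ell}$. □

*Proof of Theorem 2.* Let $\ell=\lfloor Q/2000\rfloor$. If $\ell<2$, then $\varepsilon_d>1$ and zero weights suffice. Otherwise apply Claim 2 with $a=\lceil64(k/d)^m\rceil\le65(k/d)^m$. This gives

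$$\sum_i|\gamma_i|\le\exp\Big(\frac{130\ln6}{2000}\cdot\frac d{m^2}\Big)\le e^{0.12\,d/m^2}.\tag{4}$$

Put $p_i=u_i^{1/m}$. For $A\subseteq S$ with $|A|\le d$, define

$$w(S,A)=\sum_i\gamma_i\,p_i^{|A|}(1-p_i)^{|S|-|A|}.$$

By Equation 4, $\sum_A|w(S,A)|\le\sum_i|\gamma_i|\le e^{d/8}$. By Equation 2 and Claim 2,

$$\Big|f(S)-\sum_i\gamma_i\,\mathbb Ef(S_{p_i})\Big|\le2^{-\ell-1}.$$

It remains to discard the sub-pages of size greater than $d$. We have

$$p_i\le(32/a)^{1/m}\le2^{-1/m}\,\frac dk\le\Big(1-\frac1{2m}\Big)\frac dk.$$

By the Chernoff bound, a binomial variable with mean at most $(1-\delta)d$ exceeds $d$ with probability at most $e^{d(\delta+\ln(1-\delta))}\le e^{-\delta^2d/2}$. Hence $\Pr[|S_{p_i}|>d]\le e^{-d/(8m^2)}$. Using Equation 4 and $Q\le d/m^2$, the discarded terms contribute at most

$$e^{-d/(200m^2)}\le e^{-Q/200}\le e^{-10\ell}\le2^{-\ell-1}.$$

The total error is at most $2^{-\ell}\le\varepsilon_d$. □

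## C Extrapolate-TopK Bandit Algorithm – Omitted Details

*Proof of Theorem 3.* The bound is trivial for $T\le W$, so assume $T>W$. Put $\hat f_t(S)=\sum_Aw(S,A)f_t(A)$. Conditionally on the past, every policy $\psi$ satisfies

$$\mathbb E\,z_t(\psi)=\hat f_t(\psi(\mathbf c_t)),\qquad\mathbb E\,z_t(\psi)^2\le\frac N\eta\sum_Aw(\psi(\mathbf c_t),A)^2\le\frac{N\Lambda^2}\eta .$$

Also $|\beta z_t(\psi)|\le\eta/\Lambda\le1$. Apply the inequality $e^x\le1+x+x^2$, valid for $x\le1$, to the increments of $\ln\sum_\psi\exp(\beta\sum_{s\le t}z_s(\psi))$. For every $\psi$, this gives

$$\sum_tz_t(\psi)-\sum_t\langle\nu_t,z_t\rangle\le\frac{\ln|\mathcal P|}\beta+\beta\sum_t\langle\nu_t,z_t^2\rangle .$$

The expectation of the right side is at most $W/\eta^2+\eta T=2\eta T$. The expectation of the left side is the regret of sampling from $\nu_t$ against $\psi$, measured with $\hat f_t$.

Replacing $\hat f_t$ by $f_t$ costs at most $2\varepsilon T$, because the constant $w_0$ cancels. The exploration rounds cost at most $\eta T$ in expectation. So $R_T\le2\varepsilon T+3\eta T$, which is the first bound.

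For the second bound, $N\le\sum_{s\le d}\binom ksn^s\le(ekn/d)^d$ and $\Lambda^2=e^{d/4}$. Hence $N\Lambda^2\le(4kn/d)^d$. □

## D Lower Bounds and the Optimal Exponent – Omitted Details

This section proves Theorem 4, Theorem 5, and Propositions 1 and 2, in that order.

### D.1 Hiding a Good Page

**Claim 3.** *Let $1\le d\le k$. Suppose $\varphi\in\Phi$ satisfies $\varphi(I)=\frac12$ for $|I|<d$, and $\varphi([k])=\frac12+\delta$ with $\delta\ge0$. Then every algorithm has*

$$R_T\ge\delta T\Big(1-T\big(\tfrac{ek}{dn}\big)^d\Big)$$

*on some fixed $f\in\mathcal F_m$, under either Bernoulli or exact feedback.*

*Proof.* Draw $S^\star$ uniformly from $\Pi^k$, identify its placements with their slots, and set $f(S)=\varphi(S\cap S^\star)$. If $C$ is stable, so is $S\mapsto C(S\cap S^\star)$. Hence $f\in\mathcal F_m$.

Run the algorithm on $f$ and on the constant reward $\frac12$, with the same internal randomness. For Bernoulli feedback, generate both sequences of observations from the same uniform variables. The second run is independent of $S^\star$. Any fixed page shares at least $d$ placements with $S^\star$ with probability at most

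$$\frac{\binom kd}{n(n-1)\cdots(n-d+1)}\le\frac{(k/n)^d}{d!}\le\Big(\frac{ek}{dn}\Big)^d .$$

So, with probability at least $1-T(ek/(dn))^d$, no page of the second run has such an overlap. On this event the two runs coincide, and each round costs at least $\delta$. Outside it, each round has nonnegative cost. Averaging over $S^\star$ proves the claim. □

*Proof of Theorem 4.* We construct $\varphi$ by inverting the Laplace transform of a Blaschke product, a classical technique for Müntz polynomials [12]. Let $N_s=\binom sm$ and $M=N_k$. Define

$$b(z)=\prod_{s=m}^{d-1}\frac{z-N_s}{z+N_s},\qquad H(z)=\frac{2M\,b(z)}{(z+M)^2},\qquad\rho(x)=\frac1{2\pi}\int_{\mathbb R}H(\mathrm i\omega)e^{\mathrm i\omega x}\,d\omega ,$$

where an empty product equals one. The function $\rho$ is real, because $H$ has real coefficients. Since $|b(\mathrm i\omega)|=1$,

$$|\rho(x)|\le\frac1{2\pi}\int_{\mathbb R}\frac{2M}{M^2+\omega^2}\,d\omega=1 .$$

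The function $H$ has no poles in the closed right half-plane, and it is $O(|z|^{-2})$ at infinity. Fubini's theorem and Cauchy's formula therefore give, for $\lambda>0$,

$$\int_0^\infty e^{-\lambda x}\rho(x)\,dx=\frac1{2\pi}\int_{\mathbb R}\frac{H(\mathrm i\omega)}{\lambda-\mathrm i\omega}\,d\omega=H(\lambda).\tag{5}$$

**The population.** A user draws independent standard exponential costs $\xi_B$ for the $m$-subsets $B\subseteq[k]$. Offered $I$, the user takes its cheapest $m$-subset, or $\emptyset$ if $|I|<m$. This is a stable rule of order $m$. The rewards are

$$r(\emptyset)=\tfrac12,\qquad r(B)=\tfrac12\big(1+\rho(\xi_B)\big)\in[0,1].$$

If $|I|=s\ge m$, the cheapest cost is exponential with rate $N_s$. By Equation 5,

$$\varphi(I)=\tfrac12+\tfrac12N_sH(N_s).$$

Thus $\varphi(I)=\frac12$ whenever $|I|<d$, and $\varphi([k])=\frac12+\frac14b(M)$.

**The gap.** Since $N_s/M\le(s/k)^m$ and $\operatorname{artanh}$ is increasing,

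$$\begin{aligned}
-\ln b(M)&=2\sum_{s=m}^{d-1}\operatorname{artanh}\frac{N_s}M\le2\int_0^d\operatorname{artanh}\big((x/k)^m\big)\,dx\\
&=2\sum_{j\text{ odd}}\frac{d\,(d/k)^{mj}}{j(mj+1)}\le\frac{2d^{m+1}}{mk^m}\sum_{j\text{ odd}}\frac1{j^2}=\frac{\pi^2}4\cdot\frac{d^{m+1}}{mk^m}.
\end{aligned}$$

Claim 3 with $\delta=b(M)/4$ completes the proof. □

### D.2 Matching the Two Bounds

*Proof of Theorem 5.* Let $L=\ln(1/\varepsilon)$. The hypotheses give

$$6\le L\le\sqrt{kL}\le\kappa\le k,\qquad n\ge24,\qquad\kappa^{m+1}=k^mL.$$

**Lower bound.** Take $d=\lfloor\kappa/2\rfloor\ge\kappa/3$. Then $d^{m+1}/(mk^m)\le L/4$. For every $T\le\frac12(dn/(ek))^d$, Theorem 4 gives

$$R_T^\star/T\ge\tfrac18e^{-\pi^2L/16}>\varepsilon ,$$

where the last step uses $L\ge6$. Since $n\ge4k$ and $n\ge24$,

$$\frac{dn}{ek}\ge\frac{\sqrt6\,n}{3e\sqrt k}\ge0.6\sqrt n\ge n^{1/3}.$$

Hence $T_\varepsilon>\frac12n^{\kappa/9}\ge n^{\kappa/18}$.

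If $m\ge4$, the choice $d=\lfloor\kappa\rfloor$ also satisfies $d^{m+1}/(mk^m)\le L/4$. The same argument then gives $\log_nT_\varepsilon\ge\lfloor\kappa\rfloor-o(1)$.

**Upper bound.** Take

$$d=\min\big\{k,\ \lceil(5000m^2)^{1/(m+1)}\kappa\rceil\big\}\le72\kappa .$$

If $d=k$, use the exact scheme $w(S,A)=\mathbf 1[A=S]$. Otherwise $Q\ge5000L$, and the scheme of Theorem 2 has error at most $4\cdot2^{-2.5L}\le\varepsilon/4$. In both cases, Theorem 3 gives $R_T\le\varepsilon T$ for every

$$T\ge216\,\varepsilon^{-3}\,(4kn/d)^d\,k\ln(n+1).$$

As $n\to\infty$, this threshold is $n^{d+o(1)}$, which gives the asymptotic upper bound.

For general $n$, we have $(4kn/d)^d\le n^{144\kappa}$, $\;\varepsilon^{-3}\le n^\kappa$ and $216k\ln(n+1)\le n^4\le n^\kappa$. After rounding up, $T_\varepsilon\le n^{150\kappa}$. □

### D.3 Optimal Weights for a Fixed Page Size

*Proof of Proposition 1.* For the lower bound, apply Claim 3 with $d+1$ in place of $d$ to a maximizer in the definition of $\mathcal E_d$. Since $\alpha<d+1$, the factor in parentheses tends to one.

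For the upper bound, note that $\Phi$ is a polytope. There are finitely many stable rules on the subsets of $[k]$, and the rewards of each range over a cube. The linear program is feasible, since $\varphi\equiv\frac12$ satisfies its constraints. By duality, there are multipliers $\lambda_I$ for $|I|\le d$ such that

$$\varphi([k])-\tfrac12-\sum_{|I|\le d}\lambda_I\big(\varphi(I)-\tfrac12\big)\le\mathcal E_d\qquad\text{for all }\varphi\in\Phi .$$

Since $\Phi$ is invariant under $\varphi\mapsto1-\varphi$, the inequality also holds in absolute value.

For a page $S$, let $S[I]$ denote its placements in the slots of $I$. If $f\in\mathcal F_m$, then $I\mapsto f(S[I])$ belongs to $\Phi$, because the rule sending $I$ to the slots of $C(S[I])$ is stable. Therefore

$$w(S,A)=\sum_{|I|\le d:\ S[I]=A}\lambda_I,\qquad w_0=\tfrac12\Big(1-\sum_I\lambda_I\Big)$$

is a $(d,\mathcal E_d,\Lambda)$-scheme with $\Lambda$ independent of $n$. Theorem 3 applies with $W=O(n^d\log n)=o(T)$. □

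### D.4 Full Pages and Kernels

*Proof of Proposition 2.* For $S^\star\in\Pi^k$, let $\mathbf 1_{S^\star}$ be the function that equals one at $S^\star$ and zero at every other page.

**(a)** Consider the user who takes the first displayed placement outside $S^\star$, if there is one. The reward is one when the basket is empty and zero otherwise. On $\Pi^k$, this reward equals $\mathbf 1_{S^\star}$. Draw $S^\star$ uniformly, and couple with a run on the zero reward as in Claim 3. With probability at least $1/2$, the page $S^\star$ is never displayed and the regret is $T$.

**(b)** Let $\Gamma$ be the radius of the ball, and let $U$ be a uniformly random set of placements. The signs $\chi_{S^\star}(U)=(-1)^{|S^\star\cap U|}$, for $S^\star\in\Pi^k$, are orthonormal. We claim that

$$\mathbb E_U\big[\chi_{S^\star}(U)\,g_U\big]=-2^{-k}\,\mathbf 1_{S^\star}.$$

At a page $S\ne S^\star$, some placement of $S^\star$ lies outside $S$, and averaging over its membership in $U$ gives zero. At $S=S^\star$, the expectation is $-\Pr[S^\star\cap U=\emptyset]=-2^{-k}$.

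So every $\mathbf 1_{S^\star}$ belongs to the RKHS, and Bessel's inequality gives

$$4^{-k}\sum_{S^\star\in\Pi^k}\|\mathbf 1_{S^\star}\|^2\le\mathbb E_U\|g_U\|^2\le\Gamma^2 .$$

Hence at least $|\Pi^k|-4^k\ge|\Pi^k|/2$ pages $S^\star$ satisfy $\|\mathbf 1_{S^\star}\|\le\Gamma$.

For each of these pages, the ball contains $\frac12\big(g_{[n]\times[k]}+\mathbf 1_{S^\star}\big)$. This function equals one at $S^\star$ and is at most $\frac12$ elsewhere. Draw $S^\star$ uniformly among these pages, and couple with a run on $\frac12g_{[n]\times[k]}$. If $T\le|\Pi^k|/4$, then with probability at least $1/2$ the page $S^\star$ is never displayed and the regret is at least $T/2$. □
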